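# Preconditioners for Toeplitz Systems with Generating Functions That May Vanish to Infinite Order or on Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Toeplitz systems $T_nx=b$ with a nonnegative integrable generating function $f$. We assume that $f$ is zero outside a set $\Sigma$, which is the whole circle or a finite union of arcs, and that $\log f$ is integrable on $\Sigma$. No smoothness is required. From $\Sigma$ and the first $2n$ Fourier coefficients of $f$, we construct a positive definite preconditioner $C_n$ in $O(n\log n)$ exact arithmetic operations. Its inverse can be applied in $O(n\log n)$ operations, and all eigenvalues of $C_n^{-1}T_n$ approach one faster than any power of $1/n$. Thus $O(n\log n)$ operations give the solution with polynomially small relative error in the energy norm, even when the condition number of $T_n$ grows exponentially. The preconditioners are not banded, and rounding errors are not considered.

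**Abbreviated Title.** Preconditioners for Severely Ill-Conditioned Toeplitz Systems

**Key words.** Toeplitz matrix, generating function, Szegő condition, Christoffel function, deflation, preconditioned conjugate gradient method

**AMS(MOS) subject classifications.** 65F08, 65F10, 15B05

## 1. Introduction.

This paper concerns the cost of solving Hermitian Toeplitz systems $T_nx=b$ generated by a nonnegative function $f$. Every such system can be solved directly in $O(n\log^2n)$ operations, see Bitmead and Anderson [3], Morf [13] and Ammar and Gragg [1]. We ask for which $f$ preconditioning lowers the count to $O(n\log n)$, with the construction of the preconditioner included.

In [5], R. Chan treated continuous functions whose minimum is attained at finitely many points, each of finite even order. He gave band Toeplitz matrices $C_n$ for which $\kappa(C_n^{-1}T_n)$ is bounded, and so obtained the count $O(n\log n)$. Chan and Tang [6] optimized the band preconditioner. Chan, Yip and Ng [7] reached the same count for zeros of even order with circulants built from the entries of $T_n$. For an even function with a single zero of any finite real order, Noutsos, Serra-Capizzano and Vassalos [16] obtained spectral equivalence with a sine transform preconditioner, apart from a bounded number of outliers. In all these cases $\kappa(T_n)$ grows like a power of $n$. Chan [5, §6] showed that it grows faster than every power when $f$ vanishes on an interval, and he left that case without a preconditioner.

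Another line of work transforms $T_n$ into a Cauchy-like matrix, as in Gohberg, Kailath and Olshevsky [10], and compresses its off-diagonal blocks. See Martinsson, Rokhlin and Tygert [12], Chandrasekaran et al. [8], and Beckermann, Kressner and Wilber [2]. The rank bound in [2] is $O(\log n\log(1/\epsilon))$ for a normwise error $\epsilon$. Such an error guarantees spectral equivalence only if $\epsilon$ is below $1/\kappa(T_n)$. The resulting cost bounds therefore deteriorate when $\log\kappa(T_n)$ is a power of $n$.

Here we let $\Sigma$ be the unit circle or a finite union of disjoint closed arcs of positive length. We will obtain the count $O(n\log n)$ for every integrable $f\ge0$ such that

$$f=0\ \text{ outside }\Sigma,\qquad \int_\Sigma|\log f|^s\,d\theta<\infty\ \text{ for some }s>0. \tag{1}$$

The eigenvalues of $C_n^{-1}T_n$ will all lie within $2^{-\exp\sqrt{\log n}}$ of one. Condition (1) holds for the functions in the main theorems of [5], and for the whole Szegő class. It also holds for $\exp(-|\theta|^{-a})$ with any $a>0$, for prolate matrices with finitely many bands, and for the example in [5, §7] that vanishes on an interval. We know of no earlier bound below $O(n\log^2n)$ for the class (1), even when $\Sigma$ is the circle and $s=1$.

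The input consists of $\Sigma$ and the Fourier coefficients $t_0,\dots,t_{2n-1}$, twice as many as appear in $T_n$. The zeros of $f$ in $\Sigma$ need not be known. An operation is an exact arithmetic operation, a comparison or a square root. Roots of unity and constants depending only on $\Sigma$ are regarded as given.

The main idea is as follows. A regularized Toeplitz preconditioner differs from $T_n$ by a sum of $2n-1$ matrices of rank one, attached to nodes in $\Sigma$. We show that all but $O(n/\log n)$ of these terms are negligible relative to $T_n$, however small its eigenvalues are, and that the exceptions can be located. The exceptions lead to two Toeplitz-like matrices that are small enough to invert exactly.

The nodes are constructed in §2 and the regularized preconditioner in §3. In §4 we locate the exceptional nodes and prove the spectral bound. Operations are counted in §5, and examples are given in §6.

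We first fix the notation. We regard $f$ as a function of $z=e^{i\theta}$. Throughout, $f\ge0$ is integrable, vanishes outside $\Sigma$, and is scaled so that $t_0=1$. Condition (1) will not be used before §5. Indices start from zero, and

$$t_a=\frac1{2\pi}\int_{-\pi}^{\pi}fe^{-ia\theta}d\theta,\qquad T_k=T_k[f]=(t_{a-a'})_{0\le a,a'<k}.$$

A vector $u$ is identified with the polynomial $\sum u_az^a$. Thus $u(z)=v(z)^*u$, where $v(z)=(1,\bar z,\bar z^2,\dots)^T$ has the appropriate length, and

$$p^*T_ku=\langle u,p\rangle:=\frac1{2\pi}\int_{-\pi}^{\pi}u(z)\overline{p(z)}f\,d\theta .$$

In particular $T_k$ is positive definite. We write $\preceq$ for the positive semidefinite order, $e_0$ for the first unit vector, and $Z$ for the down-shift matrix. Unless stated otherwise, implied constants depend only on $\Sigma$. We take $n\ge16$ in §§2–4. Three standard facts will be used.

**(A)** We call a $k$-by-$k$ matrix $X$ *Toeplitz-like* if it is given by a bounded number of vectors with $X-ZXZ^*=\sum p_iu_i^*$, that is, $X=\sum p_i(Z)u_i(Z)^*$. Toeplitz matrices are Toeplitz-like. Adjoints, leading principal submatrices and products of two such matrices can be formed in $O(k\log k)$ operations, and so can matrix-vector products. If $X$ is Hermitian positive definite, then $X^{-1}$ is Toeplitz-like and can be found in $O(k\log^2k)$ operations. See [3], [13] and Pan [17]. On the unit circle,

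$$v(z)^*Xv(z)=\sum_{a,a'}\big(k-\max(a,a')\big)(X-ZXZ^*)_{aa'}\,z^{a-a'},$$

so a bounded number of convolutions gives the coefficients of this trigonometric polynomial.

**(B)** For $\varphi\in\mathbb C^k$, put $\hat\varphi=(0,\bar\varphi_{k-1},\dots,\bar\varphi_1)^T$ and

$$\mathcal B(\varphi)=\varphi(Z)\varphi(Z)^*-\hat\varphi(Z)\hat\varphi(Z)^*.$$

For distinct $z,\zeta$ on the unit circle, this Bezoutian satisfies

$$\begin{aligned}
v(z)^*\mathcal B(\varphi)v(\zeta)&=\frac{\varphi(z)\overline{\varphi(\zeta)}-(z\bar\zeta)^k\,\overline{\varphi(z)}\varphi(\zeta)}{1-z\bar\zeta},\\
v(z)^*\mathcal B(\varphi)v(z)&=k|\varphi(z)|^2-2\,\mathrm{Re}\big(z\varphi'(z)\overline{\varphi(z)}\big).
\end{aligned}\tag{2}$$

If $R$ is a positive definite Toeplitz matrix and $x=R^{-1}e_0$, then $R^{-1}=\mathcal B(x/\sqrt{x_0})$ by the Gohberg–Semencul formula. Conversely, if $\varphi_0>0$ and $\mathcal B(\varphi)$ is positive definite, then $\varphi$ has no zero in the closed unit disk by the Schur–Cohn criterion, and $\mathcal B(\varphi)^{-1}$ is the Toeplitz matrix $T_k[|\varphi|^{-2}]$. See Heinig and Rost [11].

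**(C)** Multiplication by a Vandermonde matrix of order $k$, or by its adjoint, costs $O(k\log^2k)$ operations. So does the evaluation of a sum $\sum_{l<k}c_l/(x-x_l)$ and its derivative at $O(k)$ points. The sum can also be evaluated at the distinct poles $x_l$ themselves, with the singular term omitted, at the same cost. See Gerasoulis [9] and [17].

## 2. Properties of the Nodes.

Let $\nu$ be the equilibrium measure of $\Sigma$. It is a probability measure, and $\int\log|z-\zeta|\,d\nu(z)$ has the same value $\gamma$ for every $\zeta\in\Sigma$. For the whole circle, $d\nu=d\theta/2\pi$. For $g$ arcs with endpoints $a_1,\dots,a_{2g}$,

$$\frac{d\nu}{d\theta}=\frac1{2\pi}\prod_{i=1}^g|z-b_i|\prod_{i=1}^{2g}|z-a_i|^{-1/2}\quad\text{on }\Sigma, \tag{3}$$

with one point $b_i$ inside each gap, see Peherstorfer and Steinbauer [18]. Hence every measurable set $\mathcal X$ of length $|\mathcal X|$ satisfies

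$$\nu(\mathcal X)=O(|\mathcal X|^{1/2}). \tag{4}$$

We need nodes that are distributed like $\nu$ and at which polynomials can be evaluated quickly. We select them from a finer Chebyshev grid.

Cut $\Sigma$ into a fixed number of arcs of length at most $\pi$. An arc with midpoint $\omega$ has a parametrization

$$z=\omega\,\frac{1+i\alpha\cos\phi}{1-i\alpha\cos\phi},\qquad 0\le\phi\le\pi, \tag{5}$$

where $0<\alpha\le1$. The grid consists of the points with $\phi=(l+\frac12)\pi/M$, $0\le l<M$, on every arc. Let $w$ be the initial point of one arc, and let $F(z)$ be the $\nu$-measure of the counterclockwise arc from $w$ to $z$.

In the variable $\phi$, the measure $\nu$ has a Lipschitz density, because the factor $\sin\phi$ in $dz/d\phi$ cancels the singularities in (3). Therefore $F$ increases by $O(1/M)$ between consecutive grid points, and a running Riemann sum gives $F$ on the grid with error $O(1/M)$. Put $N=2n-1$ and let $M$ be a sufficiently large constant multiple of $n$. One pass through the grid, costing $O(n)$ operations, then selects grid points with

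$$j/N<F(z_j)<(j+1)/N,\qquad 0\le j<N.$$

These are our *nodes*. The node $z_j$ lies in the arc $I_j=\{j/N\le F<(j+1)/N\}$. These arcs are disjoint, and $\nu(I_j)=1/N$. The nodes are at distance at least $h=cn^{-2}$ from each other and from $w$, where $c\in(0,1)$ is a constant.

Let $\mathcal Z_N$ be the set of all nodes and $\mathcal Z_n$ the set of the $n$ nodes with even index. From now on $k$ is either $n$ or $N$, and $V_k$ is the $k$-by-$k$ matrix with columns $v(z_j)$, $z_j\in\mathcal Z_k$.

**Lemma 1.** *There is a number $\Lambda$, $1\le\Lambda\le n^{O(1)}$, for which the following hold.*

*(i) The Lagrange polynomials $\ell_j$ of $\mathcal Z_k$ satisfy $|\ell_j|\le\Lambda$ on $\Sigma$ and $|\ell_j'|\le\Lambda$ on $\mathcal Z_k$.*

*(ii) Each Lagrange polynomial of $\mathcal Z_N$ is a product of two polynomials of degree $n-1$ that are bounded by $\Lambda$ on $\Sigma$.*

*(iii) A polynomial of degree $O(n)$ can be evaluated at all nodes in $O(n\log n)$ operations. For any weights $c_j$, the first $O(n)$ power sums $\sum_jc_jz_j^a$ can be computed at the same cost.*

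**Proof:** We use the argument behind Koksma's inequality. For $\zeta\in\mathbb C$, let $\psi_\zeta(z)=\log\max(|z-\zeta|,h)$. This function is monotone on each of two half circles, so its variation on the circle is at most $2\log(1+2/h)=O(\log n)$. By (4),

$$\int\big(\psi_\zeta(z)-\log|z-\zeta|\big)\,d\nu=\int_0^h\nu\{|z-\zeta|<t\}\,\frac{dt}t=O(1/n).$$

Consequently, uniformly in $\zeta\in\mathbb C$,

$$\sum_j\int_{I_j}\big|\psi_\zeta(z_j)-\log|z-\zeta|\big|\,d\nu(z)=O\Big(\frac{\log n}n\Big). \tag{6}$$

For $\zeta\in\Sigma$ this gives $\sum_j\psi_\zeta(z_j)=N\gamma+O(\log n)$. Each term is $O(\log n)$. By the bound on the variation, so is the alternating sum.

Let $\mathcal A$ be a set of nodes that differs in at most two elements from the set of all nodes, of the even nodes, or of the odd nodes. The preceding estimates give $\sum_{z_j\in\mathcal A}\psi_\zeta(z_j)=\gamma\,\#\mathcal A+O(\log n)$. Hence $q_{\mathcal A}(z)=\prod_{z_j\in\mathcal A}(z-z_j)$ satisfies

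$$\log|q_{\mathcal A}(\zeta)|\le\gamma\,\#\mathcal A+O(\log n),\qquad\zeta\in\Sigma. \tag{7}$$

Since the nodes are $h$-separated, (7) is an equality when $\zeta$ is a node outside $\mathcal A$. Thus $|q_{\mathcal A}/q_{\mathcal A}(z_j)|\le n^{O(1)}$ on $\Sigma$ whenever $z_j\notin\mathcal A$.

Taking $\mathcal A=\mathcal Z_k\setminus\{z_j\}$ bounds $\ell_j$. It also shows that, for $q=q_{\mathcal Z_k}$, the numbers $|q'(z_j)|$ agree up to factors $n^{O(1)}$. The bound on the derivatives follows from

$$\ell_j'(z_l)=\frac{q'(z_l)}{q'(z_j)(z_l-z_j)}\quad(l\ne j),\qquad \ell_j'(z_j)=\sum_{l\ne j}\frac1{z_j-z_l}.$$

For (ii), divide the nodes other than $z_j$ into the even and the odd ones. If $j$ is odd, move $z_0$ to the second group. Both groups then have $n-1$ elements and are sets $\mathcal A$ as above. The two polynomials $q_{\mathcal A}/q_{\mathcal A}(z_j)$ have product $\ell_j$.

For (iii), substitute (5) into the polynomial and clear the denominator. This Möbius substitution and the conversion of the result to the Chebyshev basis each cost $O(n\log n)$, see Bostan, Salvy and Schost [4]. A fast Fourier transform gives the values on the grid, and the denominators are found by repeated squaring. The map from weights to power sums is the transpose of evaluation. It has the same cost by the transposition principle, also described in [4]. $\Box$

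## 3. A Regularized Toeplitz Preconditioner.

In the Lagrange basis, $T_k$ becomes a Cauchy-like matrix. We first give an auxiliary solver for such matrices. It uses the hierarchical compression of [2], [8] and [12], with a rational function of the type used by Newman [14] and in the ADI method. The cost is kept low by taking large diagonal blocks and using their displacement structure.

In this section the nodes of $\mathcal Z_k$ are numbered consecutively, and $D=\mathrm{diag}(z_j)$.

**Lemma 2.** *Let $A$ be a Hermitian positive definite matrix of order $k$, given by its diagonal and by a factorization*

$$A-D^*AD=G\Omega G^*, \tag{8}$$

*where $G$ has two columns. Let $\sigma\ge\log_2n$ be an integer with $9^{-\sigma}\|A\|_F<\lambda_{\min}(A)$. Then there is a Hermitian positive definite $\tilde A$ with $\|\tilde A-A\|_2\le9^{-\sigma}\|A\|_F$ such that, for any $b$, the vector $\tilde A^{-1}b$ can be computed in $O(k\log^2\sigma)$ operations.*

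**Proof:** *Passing to the real line.* The numbers $x_j=i(w+z_j)/(w-z_j)$ are real and increasing. They satisfy $|x_j|\le2/h$, $x_{j+1}-x_j\ge h/2$, and

$$1-\bar z_jz_l=\tfrac i2\,(x_j-x_l)\,\overline{(w-z_j)}\,(w-z_l).$$

Let $X=\mathrm{diag}(x_j)$ and $\Omega_1=-2i\Omega$. Let $H$ be $G$ with its $j$-th row divided by $\overline{w-z_j}$. Then (8) becomes

$$XA-AX=H\Omega_1H^*. \tag{9}$$

*The matrix $\tilde A$.* Choose $\sigma$ distinct points in each interval $[2^i,2^{i+1})$ that meets $[h/4,4/h]$. Call these points $\tau_1,\dots,\tau_r$, so that $r=O(\sigma\log n)$. The function $\rho(t)=\prod_a(t-\tau_a)/(t+\tau_a)$ satisfies $|\rho|\le3^{-\sigma}$ on $[h/4,4/h]$. Let $\rho_a$ be its residue at $-\tau_a$. Since $\rho(t)\rho(-t)=1$, partial fractions in $t$ and then in $t'$ give

$$\frac{1-\rho(t)\rho(t')}{t+t'}=\sum_{a,a'}\frac{\rho_a\rho_{a'}}{(\tau_a+\tau_{a'})(t+\tau_a)(t'+\tau_{a'})}. \tag{10}$$

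Put $d=1+2r\lceil\log_2k\rceil$, so that $\log d=O(\log\sigma)$. Bisect the index set repeatedly until every block has at most $2d^3$ elements. The final blocks will be called leaves. If no bisection occurs, we take $\tilde A=A$ and apply the leaf solver below. Otherwise each leaf has at least $d^3$ elements, and there are $O(k/d^3)$ blocks in all.

On the diagonal blocks belonging to leaves, let $\tilde A$ agree with $A$. When a block is split into a left part $\mathcal I_1$ and a right part $\mathcal I_2$, let $x_*$ be the midpoint of the gap between their points $x_j$. For $j\in\mathcal I_2$ and $l\in\mathcal I_1$, set

$$\tilde A_{jl}=\overline{\tilde A_{lj}}=\big(1-\rho(x_j-x_*)\rho(x_*-x_l)\big)A_{jl}.$$

Both arguments of $\rho$ lie in $[h/4,4/h]$. Every entry therefore has relative error at most $9^{-\sigma}$. This proves the norm bound and the definiteness.

*The recursion.* At each split, attach the real poles $x_*+\tau_a$ to $\mathcal I_1$ and its descendants, and the poles $x_*-\tau_a$ to $\mathcal I_2$ and its descendants. A pole is never one of the points $x_j$ of a block to which it is attached. Subscripts $\mathcal I$ will denote restriction to a block.

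Let $U_{\mathcal I}$ consist of the column $b_{\mathcal I}$ and the columns of $(X_{\mathcal I}-\xi I)^{-1}H_{\mathcal I}$ for all poles $\xi$ attached to $\mathcal I$. It has at most $d$ columns and is never formed explicitly. Define $\Gamma_{\mathcal I}=U_{\mathcal I}^*\tilde A_{\mathcal I}^{-1}U_{\mathcal I}$.

For a split block $\mathcal I$, let $A_0$, $U$ and $\Gamma$ be the block diagonal matrices formed from $\tilde A_{\mathcal I_i}$, $U_{\mathcal I_i}$ and $\Gamma_{\mathcal I_i}$, $i=1,2$. By (9) and (10),

$$\tilde A_{\mathcal I}=A_0+U\Xi U^*,\qquad U_{\mathcal I}=UJ,$$

where $\Xi$ and the zero-one matrix $J$ are known and have dimensions at most $2d$. We have $\tilde A_{\mathcal I}A_0^{-1}U=U(I+\Xi\Gamma)$ and $\det(I+\Xi\Gamma)=\det\tilde A_{\mathcal I}/\det A_0\ne0$. Therefore

$$\tilde A_{\mathcal I}^{-1}U_{\mathcal I}=A_0^{-1}U(I+\Xi\Gamma)^{-1}J,\qquad \Gamma_{\mathcal I}=J^*\Gamma(I+\Xi\Gamma)^{-1}J. \tag{11}$$

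Starting from the leaves, the second formula gives every $\Gamma_{\mathcal I}$. At the root, $U_{\mathcal I}=b$. Descending with the first formula, we obtain for each leaf a vector $y_{\mathcal I}$ such that $(\tilde A^{-1}b)_{\mathcal I}=A_{\mathcal I}^{-1}U_{\mathcal I}y_{\mathcal I}$. The two passes cost $O(d^3)$ per block, hence $O(k)$ in total.

*The leaves.* Consider a leaf of size $s$, and drop its subscript. By (9) and (C), multiplication by $A$ costs $O(s\log^2s)$. Let $\mathcal V=(z_j^a)_{a,j}$ be the Vandermonde matrix of order $s$ on the nodes of the leaf. Put $A_1=\mathcal VA\mathcal V^*$ and $\Pi=I-e_0e_0^*$. Since $Z\mathcal V=\Pi\mathcal VD^*$, equation (8) gives

$$A_1-ZA_1Z^*=(A_1-\Pi A_1\Pi)+\Pi\mathcal VG\Omega G^*\mathcal V^*\Pi.$$

The right side has rank at most four and is determined by $A_1e_0$ and $\mathcal VG$. Thus $A_1$ is Toeplitz-like and positive definite. By (A) and (C), we can apply $A^{-1}=\mathcal V^*A_1^{-1}\mathcal V$ in $O(s\log^2s)$ operations. This is the leaf solver.

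It remains to find $\Gamma$ for the leaf. Compute $A^{-1}b$ and $H_1=A^{-1}H$. The entries of $\Gamma$ involving $b$ then follow from (C). For the others, put

$$\Phi(\xi)=H^*(X-\xi I)^{-1}H_1,\qquad \Gamma(\xi,\xi')=H^*(X-\xi I)^{-1}A^{-1}(X-\xi'I)^{-1}H .$$

By (9), $A^{-1}X-XA^{-1}=H_1\Omega_1H_1^*$. Multiplying on the left by $H^*(X-\xi I)^{-1}$ and on the right by $(X-\xi'I)^{-1}H$, we obtain for real $\xi,\xi'$

$$(\xi-\xi')\,\Gamma(\xi,\xi')=\Phi(\xi)-\Phi(\xi')^*-\Phi(\xi)\Omega_1\Phi(\xi')^* .$$

Differentiation in $\xi$ covers the case $\xi=\xi'$. So it suffices to evaluate $\Phi$ and $\Phi'$ at fewer than $d$ poles by (C), and to spend $O(d^2)$ further operations. The product $Uy$ needed after the descent is also computed by (C).

Each leaf thus costs $O(s\log^2s)$, where $s\le2d^3$. Summing over the leaves gives $O(k\log^2\sigma)$. $\Box$

Next we insert an approximate solution into the Gohberg–Semencul formula. Preconditioners based on that formula were studied by Wen, Ching and Ng [19]. For us its role is to produce the inverse of a matrix that is exactly Toeplitz.

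**Lemma 3.** *Let $0<\delta\le1/n$. From $t_0,\dots,t_k$ one can compute, in $O(n\log n+n(\log\log(1/\delta))^2)$ operations, a vector $\varphi$ such that $K_k=\mathcal B(\varphi)$ is positive definite, $S_k=K_k^{-1}$ is Toeplitz, and*

$$T_k\preceq S_k\preceq T_k+2\delta V_kV_k^*. \tag{12}$$

**Proof:** Write $V=V_k$ and $q=q_{\mathcal Z_k}$. Lemma 1(iii) gives the power sums of the nodes. The coefficients of $q$ follow from $\prod_j(1-z_jz)=\exp(-\sum_{a\ge1}\sum_jz_j^az^a/a)$, since the exponential of a series costs $O(n\log n)$, see [4]. Another evaluation gives the numbers $q'(z_j)$.

Let $P=(V^*)^{-1}$. Its columns are the Lagrange polynomials $\ell_j$. Dividing $q$ by $z-z_j$ shows that

$$P=QV\,\mathrm{diag}\big(z_j^{k-1}/q'(z_j)\big),$$

where $Q$ is the upper triangular Toeplitz matrix with $Q_{aa'}=q_{k+a-a'}$ for $a\le a'$. Hence $P$ and $P^*$ can be applied in $O(n\log n)$ operations.

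The matrix $R=T_k+\delta VV^*$ is Toeplitz. Put $A=P^*RP=P^*T_kP+\delta I$. Since $f$ vanishes outside $\Sigma$, Lemma 1(i) gives $|\langle\ell_l,\ell_j\rangle|\le\Lambda^2$. Thus $\|A\|_F$ and $\|A^{-1}\|_2$ are at most $\delta^{-O(1)}$.

We have $z\ell_j=z_j\ell_j+q/q'(z_j)$ and $\langle z\ell_l,z\ell_j\rangle=\langle\ell_l,\ell_j\rangle$. Expanding the latter identity gives (8), where the $j$-th row of $G$ and the matrix $\Omega$ are

$$G_j=\Big(\bar z_j\langle q,\ell_j\rangle,\ 1/\overline{q'(z_j)}\Big),\qquad \Omega=\begin{pmatrix}0&1\\1&\langle q,q\rangle\end{pmatrix}.$$

These are obtained from $T_{k+1}q$ and one multiplication by $P^*$. The diagonal entries are

$$A_{jj}=\delta+v(z_j)^*Q^*T_kQ\,v(z_j)/|q'(z_j)|^2,$$

and they follow from (A) and Lemma 1(iii). The input of Lemma 2 is therefore available after $O(n\log n)$ operations.

Let $b=P^*e_0$ and $\sigma=\lceil c_1\log_2(1/\delta)\rceil$, where $c_1$ is a large constant. With $\tilde A$ from Lemma 2, define

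$$y=\frac{A^{-1}b}{(b^*A^{-1}b)^{1/2}},\qquad \tilde y=\frac{\tilde A^{-1}b}{(b^*\tilde A^{-1}b)^{1/2}},\qquad \varphi=P\tilde y.$$

The vector $\varphi$ is computed within the stated cost, and $\varphi_0=b^*\tilde y>0$. Since $R^{-1}=PA^{-1}P^*$, fact (B) gives $R^{-1}=\mathcal B(Py)$, and so $A^{-1}=V^*\mathcal B(Py)V$.

Multiplying $b$ by a positive number changes neither $y$ nor $\tilde y$, so in estimating them we may assume $\|b\|_2=1$. Then $b^*A^{-1}b\ge1/\|A\|_2$, and the bounds on $A$ and $A^{-1}$ give

$$\|y\|_2\le\delta^{-1/2},\qquad\|\tilde y-y\|_2\le9^{-\sigma}\delta^{-O(1)}.$$

The polynomial $Py$ takes the values $y_j$ at the nodes. By (2), Lemma 1(i) and the separation of the nodes, each entry of $V^*\mathcal B(Py)V$ is a quadratic expression in $y$ and $\bar y$ with coefficients of size at most $n^{O(1)}$. Therefore

$$\|V^*K_kV-A^{-1}\|_2\le9^{-\sigma}\delta^{-O(1)}.$$

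The exponents $O(1)$ here do not depend on $c_1$. For large $c_1$, it follows that $V^*K_kV$ is positive definite and that its inverse $P^*S_kP$ is within $\delta$ of $A$ in norm. Hence $0\preceq P^*(S_k-T_k)P\preceq2\delta I$, which is (12). By (B), $S_k$ is Toeplitz. $\Box$

## 4. Generating Functions with Arbitrary Zeros.

Lemma 3 alone is not enough. For $f=\exp(-|\theta|^{-a})$, the term $\delta V_nV_n^*$ is dominated by $T_n$ only when $\log(1/\delta)$ is at least a power of $n$, and the cost bound is then no better than $O(n\log^2n)$. We will use a much larger $\delta$ and correct the error where it matters.

Fix an integer $L$ with $2\log_2n\le L\le n$, and set

$$\eta=2^{-4L},\qquad\delta=\frac{\eta^2}{8n^2\Lambda^2},\qquad \mu(L)=\nu\{f<2^{-L}\}.$$

Apply Lemma 3 with this $\delta$ for both $k=n$ and $k=N$. The reciprocal of the Christoffel function of $S_N$ is $\chi(z)=v(z)^*K_Nv(z)$. By the Cauchy–Schwarz inequality,

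$$|u(z)|^2\le\chi(z)\,u^*S_Nu,\qquad u\in\mathbb C^N. \tag{13}$$

Let $B_0=\{j:\chi(z_j)>1/\eta\}$. This set reflects only the regularized matrix, and we enlarge it in order to control $T_n$ itself.

Divide the circle into $2n$ equal half-open *cells*, numbered modulo $2n$. Let $\beta_a$ be the number of $j\in B_0$ with $z_j$ in cell $a$. Writing $|a|$ for the cyclic distance from $a$ to $0$, put

$$d(a)=n\quad(|a|\le1),\qquad d(a)=\Big\lceil\frac n{|a|-1}\Big\rceil\quad(2\le|a|\le n).$$

We *mark* cell $a$ if $\sum_{a'}\beta_{a'}d(a-a')\ge n$. Let $B$ be the set of indices of the nodes in marked cells, and let $m=\#B$. Note that $B_0\subset B$.

**Lemma 4.** *If $j\notin B$, then $|p(z_j)|^2\le2\eta^{-1}p^*T_np$ for all $p\in\mathbb C^n$.*

**Proof:** First let $u\in\mathbb C^N$ vanish at every $z_l$ with $l\in B_0$, and put $u_*=\max_l|u(z_l)|$. By (12) and (13),

$$u_*^2\le\eta^{-1}\big(\langle u,u\rangle+2\delta Nu_*^2\big).$$

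Since $2\delta N/\eta\le\frac12$, we obtain

$$u_*^2\le2\eta^{-1}\langle u,u\rangle. \tag{14}$$

We now give $p$ the required zeros. The multiplier is a product of characteristic functions, as in the classical construction of functions of exponential type with prescribed zeros.

Let $z_j$ lie in the unmarked cell $a$, and let $z_l$, $l\in B_0$, lie in cell $a'$. Then $|a-a'|\ge2$. The angle $\vartheta\in(0,\pi]$ between the two nodes is at least $(|a-a'|-1)\pi/n$, so $d(a-a')\vartheta\ge\pi$. The points $(z_l/z_j)^i$, $0\le i\le d(a-a')$, therefore leave no gap longer than $\pi$ on the circle. Hence they have a convex combination, with weights $\lambda_i$ say, that equals zero.

The polynomial $r_l(z)=\sum_i\lambda_i(z/z_j)^i$ vanishes at $z_l$, equals one at $z_j$, and has modulus at most one on the circle. Because cell $a$ is unmarked, $r=\prod_{l\in B_0}r_l$ has degree at most $n-1$. Thus (14) applies to $u=pr$. Since $u(z_j)=p(z_j)$ and $\langle u,u\rangle\le\langle p,p\rangle$, the lemma follows. $\Box$

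**Lemma 5.** *We have*

$$m=O\Big(n\sqrt{\log n}\,\Big(\mu(L)+\frac{\log n}L\Big)^{1/2}\Big). \tag{15}$$

**Proof:** By (12),

$$\frac1{2\pi}\int_{-\pi}^{\pi}\chi f\,d\theta=\mathrm{tr}(K_NT_N)\le N.$$

The set where $\chi f>2^{2L}$ therefore has length at most $2\pi N4^{-L}=O(n^{-3})$. By (4), the set $\mathcal X=\{\chi>2^{3L}\}$ satisfies $\nu(\mathcal X)\le\mu(L)+O(n^{-3/2})$.

By the Fejér–Riesz theorem, $\chi(z)$ is a positive constant times $\prod_i|z-\zeta_i|^2$, with fewer than $N$ factors. Apply (6) to each $\zeta_i$, and use $\log|z_j-\zeta_i|\le\psi_{\zeta_i}(z_j)$. This gives

$$\sum_j\int_{I_j}\log^+\frac{\chi(z_j)}{\chi(z)}\,d\nu(z)=O(\log n).$$

For $j\in B_0$, the integrand is at least $L\log2$ on $I_j\setminus\mathcal X$. Since $L\le n$, it follows that

$$\frac{\#B_0}N\le\nu(\mathcal X)+\sum_{j\in B_0}\nu(I_j\setminus\mathcal X)=O\Big(\mu(L)+\frac{\log n}L\Big). \tag{16}$$

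Let $m_1$ be the number of marked cells. Summing the marking condition over these cells gives $nm_1\le\#B_0\sum_ad(a)$. As $\sum_ad(a)=O(n\log n)$, we have $m_1=O(\#B_0\log n)$.

A cell contains the whole arc $I_j$ for all but at most two of its nodes $z_j$. By (4) and $m_1\le2n$,

$$m\le N\nu(\text{marked cells})+2m_1=O(\sqrt{nm_1}).$$

Together with (16), this proves (15). $\Box$

We can now define the preconditioner. If $m\ge n$, take $C_n=T_n$. Otherwise consider the Toeplitz matrix $T_B=\sum_{j\in B}v(z_j)v(z_j)^*$ of order $n$, and let $Y$ consist of its first $m$ columns. Then $Y$ is the matrix with columns $v(z_j)$, $j\in B$, multiplied on the right by a nonsingular Vandermonde matrix of order $m$. Its columns are thus a basis for the span of these vectors. With $K=K_n$ and $W=KY$, define

$$C_n^{-1}=K+W\big[(W^*T_nW)^{-1}-(Y^*KY)^{-1}\big]W^*. \tag{17}$$

The correction is absent if $m=0$. It is a coarse-space correction of the kind used in deflation, see Nicolaides [15].

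**Theorem 1.** *Let $f\ge0$ be integrable and zero outside $\Sigma$, with $t_0=1$. Then $C_n$ is Hermitian positive definite, and every eigenvalue $\lambda$ of $C_n^{-1}T_n$ satisfies*

$$\frac{1-\eta}{1+\eta}\le\lambda\le\frac{1+\eta}{1-\eta}. \tag{18}$$

**Proof:** We may assume $m<n$. The matrix $E=S_n-T_n$ is Toeplitz, and $0\preceq E\preceq2\delta V_nV_n^*$. We first expand it over the nodes.

As $E$ is Toeplitz, the rule $\mathcal E(z^{n-1+a'-a})=E_{aa'}$ defines a linear functional on polynomials of degree less than $N$. For $p\in\mathbb C^n$, let $p^\flat(z)=z^{n-1}\overline{p(1/\bar z)}$. Then $p^*Eu=\mathcal E(up^\flat)$. Interpolating $up^\flat$ on $\mathcal Z_N$ gives

$$E=\sum_{j=0}^{N-1}c_j\,v(z_j)v(z_j)^*,\qquad c_j=z_j^{n-1}\mathcal E(\ell_j),$$

where the $\ell_j$ are the Lagrange polynomials of $\mathcal Z_N$. Factor $\ell_j=up$ as in Lemma 1(ii). Since $|p^\flat|=|p|$ on the circle,

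$$|c_j|=|(p^\flat)^*Eu|\le(u^*Eu)^{1/2}\big((p^\flat)^*Ep^\flat\big)^{1/2}\le2\delta n\Lambda^2.$$

Thus $\sum_j|c_j|\le\eta^2/2$. Because $E$ is Hermitian, we may replace each $c_j$ by its real part.

Now put

$$T'=S_n-\sum_{j\in B}c_jv(z_j)v(z_j)^*=T_n+\sum_{j\notin B}c_jv(z_j)v(z_j)^*.$$

Lemma 4, applied to the second expression, gives

$$(1-\eta)T_n\preceq T'\preceq(1+\eta)T_n. \tag{19}$$

The first expression shows that $T'=S_n-Y\Delta Y^*$ for some matrix $\Delta$.

Let $K_0=K-W(Y^*KY)^{-1}W^*$. This matrix is positive semidefinite, because $K^{-1/2}K_0K^{-1/2}$ is an orthogonal projection. Also $Y^*K_0=0$, so

$$T'K_0=S_nK_0=I-Y(Y^*KY)^{-1}W^*.$$

Next, $T'W=Y\Theta$ with $\Theta=I-\Delta Y^*KY$. Since $W^*T'W=Y^*KY\Theta$ is positive definite, $\Theta$ is invertible, and

$$T'W(W^*T'W)^{-1}W^*=Y(Y^*KY)^{-1}W^*.$$

Adding the last two displays, and rewriting (17), we have

$$T'^{-1}=K_0+W(W^*T'W)^{-1}W^*,\qquad C_n^{-1}=K_0+W(W^*T_nW)^{-1}W^*.$$

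By (19), $(W^*T_nW)^{-1}$ lies between $1-\eta$ and $1+\eta$ times $(W^*T'W)^{-1}$. Since $K_0\succeq0$, it follows that

$$(1-\eta)T'^{-1}\preceq C_n^{-1}\preceq(1+\eta)T'^{-1}.$$

A second use of (19) gives (18). $\Box$

The entries of $S_n$ and the weights $c_j$ appear only in this proof. They are never computed.

## 5. Operation Count and Storage.

Theorem 1 places no restriction on the zeros of $f$. They affect only the cost of construction, through $\mu(L)$.

**Theorem 2.** *Let $f$ be as in Theorem 1, and let $2\log_2n\le L\le n$. A representation of $C_n^{-1}$ can be computed from $t_0,\dots,t_{2n-1}$ in*

$$O\Big(n\log n+n\log^2L+n(\log n)^{5/2}\Big(\mu(L)+\frac{\log n}L\Big)^{1/2}\Big) \tag{20}$$

*operations. It consists of $O(n)$ numbers and can be applied to a vector in $O(n\log n)$ operations.*

**Proof:** Since $\log(1/\delta)=O(L)$, Lemma 3 gives $K_n$ and $K_N$ in $O(n\log n+n\log^2L)$ operations. The values $\chi(z_j)$ follow from (A) and Lemma 1(iii). Merging the ordered nodes with the cell boundaries gives the numbers $\beta_a$, and one cyclic convolution determines the marked cells. The entries of $T_B$ are power sums and their conjugates, which Lemma 1(iii) supplies. These steps cost $O(n\log n)$.

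Suppose $m<n$. The positive definite matrices $Y^*KY$ and $W^*T_nW$ are the leading principal submatrices of order $m$ of

$$T_BKT_B\qquad\text{and}\qquad T_BKT_nKT_B .$$

By (A), they are Toeplitz-like, can be formed in $O(n\log n)$ operations, and can be inverted in $O(m\log^2n)$ operations. If $m\ge n$, we invert $T_n$ itself, again in $O(m\log^2n)$ operations. Lemma 5 now gives (20).

We store $K$, $T_B$ and the two inverses in Toeplitz-like form, or only $T_n^{-1}$ if $m\ge n$. The remaining statements follow from (A). $\Box$

Choosing $L$ appropriately gives our main theorem.

**Theorem 3.** *Let $\Sigma$ be the unit circle or a finite union of disjoint closed arcs of positive length. Let $f\ge0$ be integrable and zero outside $\Sigma$, with $t_0=1$. Suppose that*

$$\mu(L)=O\big((\log L)^{-6}\big)\quad\text{as }L\to\infty, \tag{21}$$

*which is the case if (1) holds. Then for every $n\ge2$, a Hermitian positive definite preconditioner $C_n$ can be constructed from $\Sigma$ and $t_0,\dots,t_{2n-1}$ in $O(n\log n)$ exact operations. Its inverse occupies $O(n)$ storage and can be applied in $O(n\log n)$ operations. Every eigenvalue $\lambda$ of $C_n^{-1}T_n$ satisfies*

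$$|\lambda-1|\le\epsilon_n:=2^{-\exp\sqrt{\log n}}.$$

*The constants depend only on $\Sigma$ and on the bound in (21).*

**Proof:** If (1) holds, the subset of $\Sigma$ where $f<2^{-L}$ has length $O(L^{-s})$. Then (4) gives $\mu(L)=O(L^{-s/2})$, which implies (21).

Take $L=\lceil\exp\sqrt{\log n}\,\rceil$. The conditions $n\ge16$ and $2\log_2n\le L\le n$ fail for only finitely many $n$, and for those we take $C_n=T_n$. For all other $n$,

$$\log^2L=O(\log n),\qquad\mu(L)+\frac{\log n}L=O\big((\log n)^{-3}\big).$$

Thus (20) is $O(n\log n)$. Finally, (18) gives $|\lambda-1|\le2\eta/(1-\eta)\le2^{-L}\le\epsilon_n$. $\Box$

**Corollary.** *Let $f$ be as in Theorem 3, let $x=T_n^{-1}b$, and write $\|u\|_T=(u^*T_nu)^{1/2}$. The $q$-th preconditioned conjugate gradient iterate, started from zero, satisfies*

$$\|x-x_q\|_T\le\epsilon_n^{\,q}\|x\|_T .$$

*In particular, for each fixed $a>0$, the relative error $n^{-a}$ in this norm is reached in $O(n\log n)$ exact operations, construction included.*

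**Proof:** The matrix $I-C_n^{-1}T_n$ is self-adjoint in the energy inner product and has norm at most $\epsilon_n$. By the minimizing property of conjugate gradients, $\|x-x_q\|_T\le\|(I-C_n^{-1}T_n)^qx\|_T$. Each iteration costs $O(n\log n)$, and $\epsilon_n\le n^{-a}$ for all large $n$. $\Box$

## 6. Examples and Concluding Remarks.

Let us check how ill-conditioned the matrices in Theorem 3 can be. The polynomial $u(z)=((1+z)/2)^{n-1}$ has $u(1)=1$, so $u^*u\ge1/n$. It also satisfies $|u(e^{i\theta})|^2\le e^{-(n-1)\theta^2/4}$ on $[-\pi,\pi]$. Since $\lambda_{\max}(T_n)\ge t_0=1$, we obtain for $0<\tau<\pi$

$$\frac1{\kappa(T_n)}\le n\Big(\sup_{|\theta|<\tau}f+e^{-(n-1)\tau^2/4}\Big). \tag{22}$$

First let $f$ be a multiple of $\exp(-|\theta|^{-a})$, $a>0$. Condition (1) holds on the whole circle with any $s<1/a$. Taking $\tau=n^{-1/(a+2)}$ in (22) shows that $\log\kappa(T_n)$ grows at least like $n^{a/(a+2)}$.

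Next let $f$ be a multiple of $\max(0,2|\theta|/\pi-1)$, the last example of [5]. Here $\Sigma$ is a half circle, and (1) holds with $s=1$. By (22), $\kappa(T_n)$ grows at least exponentially. After a rotation, the same conclusions hold for the indicator function of any finite union of closed arcs other than the whole circle, which generates a multiband prolate matrix. Theorem 3 gives the count $O(n\log n)$ in all these cases.

Our results count exact operations and are not bounds on bit complexity. In the examples above, the entries of $T_n$ must already be known to a growing number of digits to determine the solution. We have made no attempt to keep the constants small or the algorithm numerically stable. When $f$ has a few known zeros of even order, the band preconditioners of [5] are simpler, and each application of them costs only $O(n)$ operations.

Theorems 1 and 2 also apply when (21) fails for every admissible $\Sigma$, for example when $f$ vanishes on infinitely many separated intervals. We do not know whether $O(n\log n)$ operations suffice for all such functions.

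## References

1. Ammar, G. and Gragg, W., *Superfast Solution of Real Positive Definite Toeplitz Systems*, SIAM J. Matrix Anal. Appl., V9 (1988), pp. 61-76.

2. Beckermann, B., Kressner, D. and Wilber, H., *Compression Properties for Large Toeplitz-like Matrices*, arXiv:2502.09823, 2025.

3. Bitmead, R. and Anderson, B., *Asymptotically Fast Solution of Toeplitz and Related Systems of Linear Equations*, Lin. Alg. Appl., V34 (1980), pp. 103-116.

4. Bostan, A., Salvy, B. and Schost, É., *Power Series Composition and Change of Basis*, Proc. ISSAC 2008, ACM; arXiv:0804.2337.

5. Chan, R., *Toeplitz Preconditioners for Toeplitz Systems with Nonnegative Generating Functions*, IMA J. Numer. Anal., V11 (1991), pp. 333-345.

6. Chan, R. and Tang, P., *Fast Band-Toeplitz Preconditioners for Hermitian Toeplitz Systems*, SIAM J. Sci. Comput., V15 (1994), pp. 164-171.

7. Chan, R., Yip, A. and Ng, M., *The Best Circulant Preconditioners for Hermitian Toeplitz Systems*, SIAM J. Numer. Anal., V38 (2000), pp. 876-896.

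8. Chandrasekaran, S., Gu, M., Sun, X., Xia, J. and Zhu, J., *A Superfast Algorithm for Toeplitz Systems of Linear Equations*, SIAM J. Matrix Anal. Appl., V29 (2007), pp. 1247-1266.

9. Gerasoulis, A., *A Fast Algorithm for the Multiplication of Generalized Hilbert Matrices with Vectors*, Math. Comp., V50 (1988), pp. 179-188.

10. Gohberg, I., Kailath, T. and Olshevsky, V., *Fast Gaussian Elimination with Partial Pivoting for Matrices with Displacement Structure*, Math. Comp., V64 (1995), pp. 1557-1576.

11. Heinig, G. and Rost, K., *Algebraic Methods for Toeplitz-like Matrices and Operators*, Birkhäuser, Basel, 1984.

12. Martinsson, P., Rokhlin, V. and Tygert, M., *A Fast Algorithm for the Inversion of General Toeplitz Matrices*, Comput. Math. Appl., V50 (2005), pp. 741-752.

13. Morf, M., *Doubling Algorithms for Toeplitz and Related Equations*, Proc. IEEE ICASSP, 1980, pp. 954-959.

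14. Newman, D., *Rational Approximation to $|x|$*, Michigan Math. J., V11 (1964), pp. 11-14.

15. Nicolaides, R., *Deflation of Conjugate Gradients with Applications to Boundary Value Problems*, SIAM J. Numer. Anal., V24 (1987), pp. 355-365.

16. Noutsos, D., Serra-Capizzano, S. and Vassalos, P., *Essential Spectral Equivalence via Multiple Step Preconditioning and Applications to Ill Conditioned Toeplitz Matrices*, Lin. Alg. Appl., V491 (2016), pp. 276-291.

17. Pan, V., *Structured Matrices and Polynomials: Unified Superfast Algorithms*, Birkhäuser, Boston, 2001.

18. Peherstorfer, F. and Steinbauer, R., *Strong Asymptotics of Orthonormal Polynomials with the Aid of Green's Function*, SIAM J. Math. Anal., V32 (2000), pp. 385-402.

19. Wen, Y., Ching, W. and Ng, M., *Approximate Inverse-Free Preconditioners for Toeplitz Matrices*, Appl. Math. Comput., V217 (2011), pp. 6856-6867.
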